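# Optimal Speed Up of Parallel Algorithms for Lipschitz and Hölder Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel minimization of a multiextremal function over the $N$-dimensional cube is considered. The function has a known Hölder order $s>0$ and constant, and $p$ exact values of it are computed per iteration. Functions are grouped by an upper bound, called a profile, on the volumes of their near-optimal sets. For every profile that allows a fixed number of near-optimal cubes at each scale, every $p$ and every accuracy, the minimax expected number of iterations of randomized algorithms is determined up to a factor depending only on $N$ and $s$. One deterministic algorithm, which is not told the profile, attains all these bounds. Given $O_{N,s}(\delta^{-2})$ times more processors, it is within the factor $1/(1-\delta)$ of the optimum. A necessary and sufficient condition for linear speed up follows.

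**Key words:** global optimization, parallel computations, speed up, redundancy, lower bounds.

## 1. Introduction

We study how much faster the global minimum of a function can be found when $p$ *trials* (evaluations of the function) are made simultaneously. Trials are assumed to be expensive, so time is measured in iterations. Points of the same iteration are chosen without knowledge of each other's results, and some of them turn out to be unnecessary. The problem is to determine how much of this redundancy is unavoidable.

Grishagin, Sergeyev and Strongin [6], continuing [16], studied the question for characteristical algorithms, which place one trial in each of the $p$ most promising subintervals. Under suitable conditions they bounded the share of redundant trials by $0.17$ for two processors, or for two processors per global minimizer. This does not tell how many processors can be used efficiently, or whether another decision rule would do better.

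The worst case over all Lipschitz functions gives no useful answer, because a passive grid is optimal there [17]. Adaptive search is valuable when the near-optimal sets are small, and the sequential theory is expressed through the sizes of these sets [14, 15]. For Lipschitz functions whose constant is strictly overestimated, the cost of certifying accuracy $\varepsilon$ has the order of $\int(\phi-\min\phi+\varepsilon)^{-N}dx$. This was proved in [7] for $N=1$, in [2] up to a logarithm for every $N$, and in [19] without the logarithm.

Results on the optimal number of parallel iterations concern other models or special cases. Search with simultaneous evaluations for a unimodal function of one variable was studied in [1, 10], where the speed up is logarithmic in $p$. A randomized lower bound of this kind for weakly convex functions is given in [12]. Parallel branch and bound on a tree of size $n$ and height $h$ takes time of order $n/p+h$ if a node must be examined before its children [11], a restriction that is absent in global optimization. The closest results are those of Feng, Huang and Wang [5] and Feng [4] on noisy Lipschitz bandits. For a power-law bound on the near-optimal sets, they show that a doubly logarithmic number of batches is necessary and sufficient for nearly optimal cumulative regret.

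Here the problem is solved for exact trials, any Hölder order $s$, any $p$, and an arbitrary bound on the near-optimal sets, subject only to the normalization (2.5) below. Let $V_k$ bound the total volume of the near-optimal dyadic cubes of side $2^{-k}$, and let $2^{-K}$ be the side that corresponds to the required accuracy. We prove that the minimax expected number of iterations is, up to factors depending only on $N$ and $s$,

$$\min_{0=k_0<k_1<\dots<k_r=K}\ \sum_{i=1}^r\left\lceil \frac{V_{k_{i-1}}\,2^{Nk_i}}{p}\right\rceil .$$

These factors can be moved almost entirely into $p$, and one algorithm is optimal in this sense for all sequences $V$ at once (Theorem 5).

The algorithm is an elimination method that skips levels of subdivision. That idea is not new: it appears in [4, 5], and adapting the next step to the number of surviving candidates appears in [8, 18]. The main contribution is the lower bound (Theorem 4). It has no logarithmic losses and covers randomized algorithms that know $V$, observe derivatives and choose the number of trials in each iteration adaptively.

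Section 2 gives the definitions, and Section 3 the algorithm. Section 4 deals with Peano curves and unknown constants. The lower bound occupies Section 5. The optimal speed up is derived in Section 6, and Section 7 contains concluding remarks.

## 2. Parallel Algorithms and Profiles of Functions

Let $D=[0,1]^N$ carry the maximum norm, and put $B=2^N$. Write $s=\nu+\alpha$, where $\nu\ge0$ is an integer and $0<\alpha\le1$. The class $F$ consists of all $\phi\in C^\nu(D)$ such that

$$|\partial^\gamma\phi(x')-\partial^\gamma\phi(x'')|\le L\|x'-x''\|^\alpha,\qquad |\gamma|=\nu,\quad x',x''\in D. \tag{2.1}$$

Thus $s=1$ gives Lipschitz functions, and $s=2$ gives functions with Lipschitz derivatives. Unless stated otherwise, constants, including those implied by $\asymp$, depend only on $N$ and $s$.

Put $\phi^*=\min\phi$. A point $x$ is *$\varepsilon$-optimal* if $\phi(x)\le\phi^*+\varepsilon$. We assume $0<\varepsilon<L$ and define the integer $K\ge1$ by

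$$L2^{-sK}\le\varepsilon<L2^{-s(K-1)}. \tag{2.2}$$

At each iteration a *parallel algorithm* either stops or chooses a finite nonempty list of trial points. Its decision is a measurable function of a random seed and the results of earlier iterations. It *uses $p$ processors* if every list has at most $p$ points.

A *cube of level $k$* is one of the $B^k$ closed dyadic cubes of side $2^{-k}$ in $D$. Let $V_k(\phi)$ be the total volume of the cubes of level $k$ that contain an $L2^{-sk}$-optimal point. A *profile* is a sequence

$$1=V_0\ge V_1\ge\cdots,\qquad V_k\ge B^{-k}.$$

The sequence $V(\phi)=(V_k(\phi))$ is a profile. Every profile defines the class

$$F(V)=\{\phi\in F:\ V_k(\phi)\le V_k\text{ for all }k\}.$$

For real $q>0$ put

$$\tau_V(q)=\min\sum_{i=1}^r\left\lceil V_{k_{i-1}}B^{k_i}/q\right\rceil , \tag{2.3}$$

where the minimum is over all integer chains $0=k_0<\dots<k_r=K$ of any length. The function $\tau_V$ is nonincreasing, and

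$$\tau_V(q/C)\le\lceil C\rceil\,\tau_V(q),\qquad C\ge1. \tag{2.4}$$

A profile is *admissible* if

$$V_k\ge\min\{1,B^{c_0-k}\}\quad\text{for all }k, \tag{2.5}$$

where the constant $c_0$ is fixed in Section 5. This means that at least $B^{c_0}$ near-optimal cubes are allowed at each level that has so many. Any profile becomes admissible after its terms are increased by factors of at most $B^{c_0}$.

The *minimax time* $T_V^*(p)$ is the infimum, over all algorithms using $p$ processors, of

$$\sup_{\phi\in F(V)}\mathbb E\,[\text{number of the first iteration containing an }\varepsilon\text{-optimal trial}].$$

These algorithms may be designed for the given $V$ and $\varepsilon$, and they need not recognize their success.

EXAMPLE 1. *No information on the near-optimal sets.* If $V_k\equiv1$, then $F(V)=F$ and $\tau_V(p)=\lceil B^K/p\rceil$. This is the time of scanning a grid.

EXAMPLE 2. *Power profiles.* Suppose that $\phi$ has finitely many global minimizers, and that $\phi-\phi^*$ is at least a positive multiple of the distance to them raised to a power $s'\ge s$. Then $\phi\in F(V)$ for

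$$V_k=\min\{1,\kappa B^{-(1-\theta)k}\}, \tag{2.6}$$

with $\theta=1-s/s'$ and $\kappa$ large enough. Nondegenerate quadratic minima give $\theta=1/2$ when $s=1$ and $\theta=0$ when $s=2$.

EXAMPLE 3. *Orders $s\le1$.* Let $\mu(h)$ be the volume of the set of $h$-optimal points. By (2.1),

$$\mu(L2^{-sk})\le V_k(\phi)\le\mu(2L2^{-sk}).$$

In this case the profile is essentially the distribution function of the values of $\phi$.

## 3. A Parallel Algorithm with Multiple Subdivision and Its Convergence

To *probe* a cube $Q$ of level $k$, divide it into $G=(\nu+1)^N$ equal cubes and make trials at their centres. Let $\Pi_Q$ be the interpolating polynomial of degree at most $\nu$ in each variable. Interpolation reproduces the Taylor polynomial of degree $\nu$, and its operator norm does not depend on $Q$. Hence, for a constant $A_0\ge1$,

$$|\phi-\Pi_Q|\le e_k:=A_0L2^{-sk}\quad\text{on }Q. \tag{3.1}$$

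The *characteristic* of $Q$ is $R(Q)=-\min_Q\Pi_Q$. For $s\le1$, probing is a single trial and $-R(Q)$ is its result. Fix an integer $c\ge1$ with $2^{sc}\ge4A_0$.

The algorithm starts at level $k=0$ with the single *active* cube $D$, and repeats the following *stage*.

(1) Let $v$ be the total volume of the active cubes. Find the largest integer $k'\le K+c$ with $GvB^{k'}\le p$. If $k'\le k$, replace it by $k+1$.

(2) Divide the active cubes into cubes of level $k'$ and probe them all. This takes $\lceil GvB^{k'}/p\rceil$ iterations.

(3) Among the probed cubes, make active those with $R(Q)\ge\max R-2e_{k'}$. Set $k=k'$.

(4) If $k=K+c$, stop and return a minimizer of $\Pi_Q$ on a cube $Q$ with the greatest characteristic. For $s\le1$, return its centre.

THEOREM 1. *Put $C_1=8GB^c$. For every profile $V$, every $\phi\in F(V)$ and every $p\ge1$, the algorithm returns an $\varepsilon$-optimal point after at most $\tau_V(p/C_1)$ iterations.*

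*Proof.* By (3.1), every probed cube of level $k$ has $R(Q)\le-\phi^*+e_k$. A probed cube containing a global minimizer has $R(Q)\ge-\phi^*-e_k$. So no global minimizer is ever lost, and the error of the returned point is at most $2e_{K+c}\le\varepsilon$.

It also follows that every active cube of level $k$ contains a $4e_k$-optimal point. Since $4e_k\le L2^{-s(k-c)}$, the active volume satisfies

$$v\le V_{k-c},\qquad k\ge c. \tag{3.2}$$

Take an optimal chain in (2.3) for $q=p/C_1$, and denote the terms of the sum by $t_i$. Put $k_0^+=0$ and $k_i^+=k_i+c$ for $i\ge1$. It suffices to show that the stages starting at levels in $[k_{i-1}^+,k_i^+)$ take at most $t_i$ iterations in total. In these stages $v\le V_{k_{i-1}}$, by (3.2) or because $V_0=1$. Define

$$g(k)=GV_{k_{i-1}}B^k/p,\qquad\text{so that}\quad g(k_i^+)\le t_i/8 .$$

If $g(k_i^+)\le1$, the first such stage takes one iteration and reaches level at least $k_i^+$. There is then no other such stage.

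Otherwise $t_i>8$. Let $k^\circ<k_i^+$ be the largest integer with $g(k^\circ)\le1$. By rule (1), each of the stages ends at a level at least $k^\circ$. At most one ends at $k^\circ$, and it takes one iteration. At most one ends beyond $k_i^+$; it advances by at least two levels, so it also takes one iteration. A stage ending at $k\in(k^\circ,k_i^+]$ takes at most $\lceil g(k)\rceil\le2g(k)$ iterations. The total is at most $2+4g(k_i^+)\le2+t_i/2\le t_i$. ■

NOTE. The algorithm does not use $V$, so the bound holds with $V=V(\phi)$. It differs from the scheme of [6] by placing many trials in one cell. Under condition (3.5) of [6], an iteration shortens a subinterval by at most a fixed factor. From a fixed initial partition, subintervals of length $\varepsilon$ therefore appear only after order $\ln(1/\varepsilon)$ iterations, whatever $p$ is.

## 4. Reduction of Dimension and Unknown Constants

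In [6, 16] multidimensional problems are reduced to one dimension by Peano-type curves; see also [3]. We show that this preserves the bound of Theorem 1. We use the Hilbert curve $z:[0,1]\to D$. For every $k$ it maps the closed dyadic intervals of length $B^{-k}$ onto the cubes of level $k$, each cube being the image of exactly one interval. Images of adjacent intervals intersect, and consequently $\|z(x')-z(x'')\|\le4|x'-x''|^{1/N}$.

THEOREM 2. *Let $s\le1$ and $\phi\in F(V)$. Apply the one-dimensional version of the algorithm to $\phi\circ z$, with order $s/N$ and constant $4^sL$. It finds an $\varepsilon$-optimal point in at most $\tau_V(p/C)$ iterations, where $C$ is a constant.*

*Proof.* The function $\phi\circ z$ has the stated order and constant. Let $V'$ and $K'$ be its profile and final level. Its tolerance at level $N(k+2)$ equals $L2^{-sk}$. Therefore $V'_{N(k+2)}\le V_k$ and $N(K+1)<K'\le N(K+2)$.

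Given a chain $(k_i)$ for $V$, use the chain with endpoints $0,K'$ and intermediate levels $N(k_i+2)$. Each numerator in (2.3) grows by at most the factor $B^2$. Now apply Theorem 1. ■

For $s\le1$ one can also do without $L$ and $s$, giving up the stopping rule and part of the processors. As in [9, 14], all scales are served at once. Fix a depth limit $\Lambda$, let $p\ge\Lambda^2$, and give $p'=\lfloor p/\Lambda^2\rfloor$ processors to every pair $0\le k<k'\le\Lambda$. Call a cube *tested* if it is $D$ or a trial has been made at its centre. In each iteration, the pair $(k,k')$ goes through the tested cubes of level $k$ in increasing order of their central values, and tests the first $p'$ untested cubes of level $k'$ inside them (or all, if there are fewer).

THEOREM 3. *If $s\le1$, $\phi\in F(V)$ and $K\le\Lambda$, this method makes an $\varepsilon$-optimal trial within $\tau_V(p')$ iterations.*

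*Proof.* Let $Q_0\supset Q_1\supset\cdots$ be cubes of levels $0,1,\dots$ containing a global minimizer. The centre of $Q_k$ is $L2^{-sk}$-optimal. Hence at most $V_kB^k$ cubes of level $k$ have a central value no greater than that of $Q_k$. Together they contain at most $V_kB^{k'}$ cubes of level $k'$. So $Q_{k'}$ is tested at most $\lceil V_kB^{k'}/p'\rceil$ iterations after $Q_k$. Sum along an optimal chain, and note that the centre of $Q_K$ is $\varepsilon$-optimal. ■

## 5. A Lower Bound for Arbitrary Parallel Algorithms

In this section the number of trials per iteration is unrestricted, and a trial may return all derivatives that exist at its point. Let $T$ and $W$ be the numbers of iterations and trials made before the algorithm stops. Let $A$ be the event that some trial is $\varepsilon$-optimal.

THEOREM 4. *There are constants $c_0$ and $C_2$ with the following property. For every admissible profile $V$ and every $\varepsilon\in(0,L)$ there is a random function $\psi\in F(V)$, with a nonrandom minimum value, such that every parallel algorithm with $\mathbb EW<\infty$ on $\psi$ satisfies*

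$$(\Pr(A)-\eta)\,\tau_V(q)\le\mathbb E[T\mathbf 1_A]+\frac{C_2\,\mathbb EW}{\eta q}\qquad\text{for all }q>0,\ 0<\eta<1. \tag{5.1}$$

The function will consist of nested wells that form a random tree with prescribed generation sizes. One branch leads to the minimizer, and we follow the progress of the algorithm along it. Following a marked branch is a familiar device for branching processes [13], and random nested intervals are used for lower bounds in [12]. The difficulty here is that the algorithm can run far ahead on some branches, exclude them, and concentrate on the rest. We control this through the order in which the wells of each generation are discovered.

*Proof.* Put $\sigma=\Pr(A)$. We may assume $\sigma>\eta$.

**1. Constants.** Fix a $C^\infty$ function $\beta$ with $0\le\beta\le1$ that equals $1$ on $[1/4,3/4]^N$ and vanishes outside $(1/8,7/8)^N$. For an axis-parallel cube $Q$, let $\beta_Q$ be $\beta$ rescaled to $Q$, and call the image of $[1/4,3/4]^N$ the *core* of $Q$.

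Let $0<j_1<j_2<\cdots$ be integers. Let $S_i$ be finite families of cubes of side $2^{-j_i}$ with disjoint interiors, such that every cube of $S_{i+1}$ lies in the core of a cube of $S_i$. Consider

$$\psi=-aL\sum_{i\ge1}u_i,\qquad u_i=2^{-sj_i}\sum_{Q\in S_i}\beta_Q . \tag{5.2}$$

There is a constant $a>0$ for which every such $\psi$ belongs to $F$. Indeed, $|\partial^\gamma u_i|\le C2^{(|\gamma|-s)j_i}$ for $|\gamma|\le\nu+1$, so the series converges in $C^\nu$. If $\alpha<1$, the increment of a derivative of order $\nu$ of $\sum u_i$ over a distance $h$ is at most

$$C\sum_i\min\{2^{-\alpha j_i},\,2^{(1-\alpha)j_i}h\}\le C'h^\alpha .$$

If $\alpha=1$, note that $u_i$ is constant on the cores of $S_i$, which contain the supports of all later terms. At each point, at most one term has a nonzero derivative of order $\nu+1$. These derivatives of the partial sums are thus uniformly bounded, which gives (2.1) for small $a$.

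Fix an integer $c_1\ge3$ with $a2^{sc_1}>1$. Put $c_0=c_1+2$ and $C_2=14B^{c_1+8}$. Until the end of the proof, assume that $J:=K-c_1-1\ge2$.

**2. Sizes of the generations.** Let $\omega_j$ be the least even nonnegative integer with $B^{-\omega_j}\le V_{j+c_1+1}$. This sequence is nondecreasing, and $\omega_j\le j$ by (2.5). Put $j_0=0$, and as long as $j_i\le J-2$ define

$$v_i=B^{-\omega_{j_i}},\qquad j_{i+1}=2+\max\{j\le J-2:\ \omega_j=\omega_{j_i}\}.$$

Let $m\ge1$ be the first index with $j_m>J-2$. Then $j_m\in\{J-1,J\}$. For $i\ge m$ put $v_i=B^{-j_i}$ and $j_{i+1}=j_i+2$. The numbers $n_i=v_iB^{j_i}$ are positive integers, with $n_0=1$ and $n_i=1$ for $i\ge m$. Moreover,

$$j_{i+1}\ge j_i+2,\qquad v_{i+1}\le B^{-2}v_i\qquad(i\ge0), \tag{5.3}$$

$$v_i\le V_{j_{i+1}+c_1-1}\quad(i\ge0),\qquad V_{j_i+c_1+1}\le B^2v_i\quad(i<m). \tag{5.4}$$

For $i+1<m$, the second inequality in (5.3) holds because $\omega_{j_{i+1}}>\omega_{j_i}$ and both are even. Otherwise it follows from $v_{i+1}=B^{-j_{i+1}}$ and $v_i\ge B^{-j_i}$. The first inequality in (5.4) follows from $\omega_{j_{i+1}-2}=\omega_{j_i}$ if $i<m$, and from (2.5) if $i\ge m$. The second follows from the minimality of $\omega_{j_i}$.

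**3. The random function.** Start with $S_0=\{D\}$. Every cube $Q$ that arises receives an independent *shift* $\xi_Q$, uniformly distributed on $[1/4,1/2]^N$. If $Q\in S_{i-1}$ has side $h$ and lower corner $x_Q$, its *block* is $x_Q+h\xi_Q+[0,h/4]^N$. The block lies in the core of $Q$.

Divide all these blocks into cubes of side $2^{-j_i}$, called the *candidates of generation $i$*. By (5.3) this is possible, and their number is

$$M_i=v_{i-1}B^{j_i-2}\ge n_i . \tag{5.5}$$

Select $S_i$ as a uniformly random set of $n_i$ candidates, and define $\psi$ by (5.2). Since $n_i=1$ for $i\ge m$, there is exactly one infinite branch $Z_1\supset Z_2\supset\cdots$ with $Z_i\in S_i$. At its common point $\psi$ attains the nonrandom minimum $\psi^*=-aL\sum_{i\ge1}2^{-sj_i}$.

Let $i\ge1$ and $k\ge j_i+c_1$. If $u_i(x)=0$, then $\psi(x)-\psi^*\ge aL2^{-sj_i}>L2^{-sk}$. So every $L2^{-sk}$-optimal point $x$ has $\beta_Q(x)>0$ for some $Q\in S_i$. As $c_1\ge3$, every cube of level $k$ containing $x$ lies in $Q$. Thus $V_k(\psi)\le v_i$. Together with $V_k(\psi)\le1=v_0$ and (5.4), this proves $\psi\in F(V)$.

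We say that a trial *touches* a cube if it lies in the interior of that cube. Taking $i=m$ and $k=K-1$ above and using (2.2), we see that on the event $A$ all of $Z_1,\dots,Z_m$ are touched.

**4. What the algorithm can know.** Fix $y$ with $1\le y\le m$. Let $\mathcal B_y$ be the $\sigma$-field generated by the seed, the families $S_0,\dots,S_{y-1}$ and the shifts of their cubes. It determines the candidates of generation $y$. The *contents* of such a candidate $Q$ consist of its shift, whether it is selected, and all later selections and shifts inside it. Each later cube is described by its position within its block. The construction has three properties.

(a) Given $\mathcal B_y$, the contents of the $M_y$ candidates are exchangeable.

(b) Given $\mathcal B_y$, the shift $\xi_Q$ is uniform and independent of all selections and all other shifts. Changing it translates the later cubes inside $Q$ rigidly.

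(c) The result of a trial is determined by $\mathcal B_y$ and the contents of the candidate of generation $y$ that it touches, if there is one.

Number the trials consecutively. Order the candidates of generation $y$ by their first touch, placing those never touched at the end in a fixed order. Let $\rho_y$ be the position of $Z_y$. By (c), the next candidate in this order is determined by $\mathcal B_y$ and the contents of its predecessors. By (a), $\Pr(\rho_y=k+1\mid\rho_y>k)=1/(M_y-k)$. Therefore

$$\rho_y\text{ is uniformly distributed on }\{1,\dots,M_y\}. \tag{5.6}$$

Next consider the trial $x$ with a given number, on the event that it is made. Let its *history* $H$ be either all trials with smaller numbers, or all trials of earlier iterations. Let $\mathcal G_y$ be generated by $\mathcal B_y$ and the points and results of $H$. These $\sigma$-fields increase with $y$ and determine $x$.

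Call $x$ *$\eta$-fresh in generation $y$* if it touches a candidate $Q$ of that generation which $H$ has not touched, and the number $U$ of candidates of that generation not touched by $H$ is at least $\eta M_y$. This event belongs to $\mathcal G_y$. We claim that on it, for every $z\ge y$,

$$\Pr(x\in Z_z\mid\mathcal G_y)\le\frac{B^4}{\eta\,v_{y-1}B^{j_z}},\qquad \Pr\Big(x\in\bigcup S_z\,\Big|\,\mathcal G_y\Big)\le\frac{B^4v_z}{\eta\,v_{y-1}}. \tag{5.7}$$

By (c) and induction on the trials, changing the contents of the $U$ untouched candidates changes neither $H$, nor its results, nor $x$. So (a) and (b) remain valid for these candidates given $\mathcal G_y$. Hence $Q$ contains $Z_z$ with conditional probability at most $1/U$, and the conditional expected number of cubes of $S_z$ in $Q$ is at most $n_z/U$.

If $z>y$, then by (b) a given cube of generation $z$ in $Q$ is translated uniformly over a cube of side $2^{-j_y}/4$. It covers $x$ with probability at most $B^{2+j_y-j_z}$. For $z=y$ this bound is trivial. Now $U\ge\eta M_y$ and (5.5) give (5.7).

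**5. The number of trials.** We prove that

$$\sigma^2\sum_{y=1}^mM_y\le12B^2\,\mathbb EW. \tag{5.8}$$

Here the history of a trial consists of all trials with smaller numbers. Let $Y_y$ count the trials that are $\frac12$-fresh in generation $y$. The first touch of any of the first $\lceil M_y/2\rceil$ candidates is such a trial. On $A$ at least $\rho_y$ candidates are touched, so $Y_y\ge\rho_y/2$. By (5.6),

$$\mathbb EY_y\ge\frac12\,\mathbb E[\rho_y\mathbf 1_A]\ge\frac12\int_0^{\sigma M_y}\Big(\sigma-\frac t{M_y}\Big)dt=\frac{\sigma^2M_y}4 .$$

On the other hand, consider one trial and the first generation $y$ in which it is $\frac12$-fresh, if there is one. The event that this generation equals $y$ belongs to $\mathcal G_y$. To be fresh in a later generation $z+1$, the trial must lie in $\bigcup S_z$. By (5.7) and (5.3), the conditional expected number of generations in which it is fresh is at most

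$$1+2B^4\sum_{z\ge y}\frac{v_z}{v_{y-1}}\le1+\frac83B^2\le3B^2 .$$

Summing over the trials gives $\sum_y\mathbb EY_y\le3B^2\,\mathbb EW$, and (5.8) follows.

**6. The number of iterations.** Fix $q>0$ and define $0=i_0<\dots<i_r=m$ as follows. Let $i_l$ be the largest $i\in(i_{l-1},m]$ with $v_{i_{l-1}}B^{j_i}\le q$, or $i_{l-1}+1$ if there is no such $i$. Put $y_l=i_{l-1}+1$ for $1\le l\le r$. Then $1=y_1<\dots<y_r\le m$ and

$$v_{y_l-1}B^{j_{y_{l+1}}}>q,\qquad 1\le l<r. \tag{5.9}$$

Call an index $l<r$ a *skip* if $Z_{y_l}$ and $Z_{y_{l+1}}$ are first touched in the same iteration. The times of first touch are nondecreasing along the branch. So on $A$,

$$r\le T+\text{number of skips}. \tag{5.10}$$

Call a skip $l$ *late* if fewer than $\eta M_{y_l}$ candidates of generation $y_l$ were untouched when that iteration began. Then $\rho_{y_l}$ is one of the last $\lfloor\eta M_{y_l}\rfloor$ positions. By (5.6), the expected number of late skips is at most $\eta r$.

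Charge every other skip $l$ to a trial of that iteration which touches $Z_{y_{l+1}}$. Take as the history of a trial the trials of earlier iterations. The charged trial is then $\eta$-fresh in generation $y_l$.

Consider any trial $x$. Let $\lambda<r$ be the first index such that $x$ is $\eta$-fresh in generation $y_\lambda$; if there is none, nothing is charged to $x$. The number of skips charged to $x$ is at most the number of $z\ge y_{\lambda+1}$ with $x\in Z_z$. The event $\lambda=l$ belongs to $\mathcal G_{y_l}$. On this event, (5.7), (5.3) and (5.9) bound the conditional expected charge by

$$\sum_{z\ge y_{l+1}}\frac{B^4}{\eta\,v_{y_l-1}B^{j_z}}\le\frac{2B^4}{\eta q}.$$

Sum over the trials, and take the expectation of (5.10) on $A$. We obtain

$$(\sigma-\eta)\,r\le\mathbb E[T\mathbf 1_A]+\frac{2B^4\,\mathbb EW}{\eta q}. \tag{5.11}$$

**7. Return to the profile.** Consider the chain with $k_0=0$, $k_r=K$ and $k_l=j_{i_l}+c_1+1$ for $0<l<r$. It is increasing, since $j_i\le J-2$ for $i<m$. By (5.4) and $K\le j_m+c_1+2$,

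$$V_{k_{l-1}}B^{k_l}\le B^{c_1+4}\,v_{i_{l-1}}B^{j_{i_l}},\qquad 1\le l\le r.$$

Either $v_{i_{l-1}}B^{j_{i_l}}\le q$, or $i_l=i_{l-1}+1$ and this product equals $B^2M_{i_l}$. Consequently

$$\tau_V(B^{c_1+4}q)\le r+\frac{B^2}q\sum_{y=1}^mM_y .$$

Multiply by $\sigma-\eta$, and use (5.8), (5.11) and $\sigma>\eta$:

$$(\sigma-\eta)\,\tau_V(B^{c_1+4}q)\le\mathbb E[T\mathbf 1_A]+\frac{14B^4\,\mathbb EW}{\eta q}.$$

Replacing $q$ by $B^{-c_1-4}q$ gives (5.1).

It remains to consider $J<2$, that is, $K\le c_1+2$. Then $\tau_V(q)\le1+B^{c_1+2}/q$, while $T\ge1$ and $W\ge1$ on $A$. So (5.1) holds for any function in $F(V)$, for instance the one constructed above for a smaller $\varepsilon$. ■

## 6. Optimal Speed Up and Conditions of Bounded Redundancy

Put $\chi=0$ if $s\le1$ and $\chi=1$ if $s>1$.

THEOREM 5. *For every admissible profile $V$, every $\varepsilon\in(0,L)$, every $p\ge1$ and every $\delta\in(0,1)$,*

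$$(1-\delta)\,\tau_V(4C_2p/\delta^2)\le T_V^*(p)\le\tau_V(p/C_1)+\chi . \tag{6.1}$$

*In particular, $T_V^*(p)\asymp\tau_V(p)$. With $\lceil4C_1C_2p/\delta^2\rceil$ processors, the algorithm of Section 3 returns an $\varepsilon$-optimal point of every $\phi\in F(V)$ after at most $T_V^*(p)/(1-\delta)$ iterations.*

*Proof.* The upper bound is Theorem 1. For $s>1$, one further iteration is spent on a trial at the returned point.

For the lower bound, run any algorithm using $p$ processors on $\psi$, and stop it after the first iteration containing an $\varepsilon$-optimal trial. This is a permissible stopping rule because $\psi^*$ is nonrandom. We may assume $\mathbb ET<\infty$. Then $\Pr(A)=1$ and $W\le pT$. Taking $\eta=\delta/2$ and $q=C_2p/\eta^2$ in (5.1) gives

$$\mathbb ET\ge\frac{1-\eta}{1+\eta}\,\tau_V(q)\ge(1-\delta)\,\tau_V(q).$$

The supremum over $F(V)$ is at least this average. The remaining assertions follow from (2.4) and Theorem 1. ■

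The next corollary concerns an exactly prescribed number of iterations.

COROLLARY 1. *Let $V$ be admissible and let $t\ge1$ be an integer. Suppose we want an algorithm using $p$ processors to make an $\varepsilon$-optimal trial within $t$ iterations, with probability at least $1/2$ for every $\phi\in F(V)$. For this, $\tau_V(33C_2t^2p)\le t$ is necessary and $\tau_V(p/C_1)\le t-\chi$ is sufficient.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, stop the algorithm after $t$ iterations and take $\eta=1/(8t)$, $q=33C_2t^2p$ in (5.1). With $\sigma=\Pr(A)\ge1/2$,

$$(\sigma-\eta)\tau_V(q)\le\sigma t+\tfrac8{33}<(\sigma-\eta)(t+1).$$

Since $\tau_V(q)$ is an integer, it is at most $t$. ■

We now separate the useful work from the loss caused by parallelization. Put

$$I=\sum_{k=0}^{K-1}V_kB^k .$$

Let $d(q)$ be the number of steps in which the recursion

$$k_0=0,\qquad k_{t+1}=\max\{k_t+1,\ \lfloor\log_B(q/V_{k_t})\rfloor\} \tag{6.2}$$

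first reaches a value at least $K$. We measure redundancy by the ratio $pT_V^*(p)/T_V^*(1)$. This compares processor time, whereas the coefficient of [6] compares the sets of trial points.

COROLLARY 2. *For every admissible profile and every $p\ge1$,*

$$T_V^*(p)\asymp\frac Ip+d(p),\qquad \frac{T_V^*(1)}{T_V^*(p)}\asymp\min\Big\{p,\ \frac I{d(p)}\Big\}.$$

*Thus the redundancy is bounded, and the speed up is of order $p$, if and only if $p\,d(p)=O(I)$.*

*Proof.* We show that

$$\max\{d(q),\,I/q\}\le\tau_V(q)\le d(q)+BI/q. \tag{6.3}$$

For the upper bound use the chain (6.2), truncated at $K$. A step from $k$ either has cost one in (2.3), or goes to $k+1$ at cost at most $1+V_kB^{k+1}/q$.

For the lower bound consider a link from $k$ to $k'$ of any chain, with cost $t=\lceil V_kB^{k'}/q\rceil$. First, $tq\ge V_kB^{k'}\ge\sum_{k\le j<k'}V_jB^j$. Second, from any level at least $k$, one step of (6.2) reaches a level at least $k'-\lceil\log_Bt\rceil$. Level $k'$ is therefore reached within $1+\lceil\log_Bt\rceil\le t$ steps. Summing over the links proves (6.3).

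Now apply Theorem 5, noting that $d(1)\le K\le I$. ■

NOTE. If $s\le1$ and $V=V(\phi)$, Example 3 gives $I\asymp\int_D\big(L/(\phi-\phi^*+\varepsilon)\big)^{N/s}dx$. The first term in Corollary 2 is thus the sequential integral of [2, 7, 19] divided by $p$. The term $d(p)$ is the time that remains unavoidable after the work has been shared out.

For the profiles of Example 2 the answer is explicit.

COROLLARY 3. *Let $V$ be given by (2.6) with fixed $\kappa\ge B^{c_0}$ and $0\le\theta<1$. Put $X=(L/\varepsilon)^{N/s}$ and $\Gamma_t=\sum_{i=0}^{t-1}(1-\theta)^i$. Let $\varepsilon\to0$, and allow constants to depend also on $\kappa$ and $\theta$.*

*(1) If $\theta=0$, $p\to\infty$ and $\ln p=o(\ln X)$, then*

$$T_V^*(p)=(1+o(1))\,\frac{\ln X}{\ln p}.$$

*(2) If $\theta>0$ and $p=O(X^\theta)$, then $T_V^*(p)\asymp X^\theta/p+\ln\ln X$. For $\theta>0$ and $p\asymp X^\theta$,*

$$T_V^*(p)=(1+o(1))\,\frac{\ln\ln X}{\ln(1/(1-\theta))}. \tag{6.4}$$

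*For $\theta>0$, the speed up is of order $p$ if and only if $p=O(X^\theta/\ln\ln X)$.*

*(3) If $s\le1$ and $t$ is fixed, the least number of processors for the task of Corollary 1 is of order $X^{1/\Gamma_t}$, with constants depending also on $t$.*

*Proof.* We have $K=\log_BX+O(1)$. Put $b=\log_Bq$ and $b_0=1+\log_B\kappa$. Induction in (6.2) gives

$$(b-b_0)\Gamma_t\le k_t\le b\Gamma_t+t, \tag{6.5}$$

where the upper bound assumes $q\ge1$.

1. Here $\Gamma_t=t$ and $I=O(K)$. By (6.3) and (6.5), $\tau_V(q)=(1+o(1))K/b$ when $b\to\infty$ and $b=o(K)$. Apply (6.1) with fixed $\delta$, and then let $\delta\to0$.

2. Here $I\asymp X^\theta$ and $\Gamma_t=(1-(1-\theta)^t)/\theta$. Put $t_0=\ln K/\ln(1/(1-\theta))$. If $1\le q=O(X^\theta)$ and $k_t\ge K$ with $t\le t_0$, then (6.5) gives $K(1-\theta)^t=O(\ln K)$. Hence $d(q)\ge(1-o(1))t_0$.

Conversely, let $q=X^\theta/w$ with $w$ bounded away from zero. Then (6.5) gives $k_{\lceil t_0\rceil}\ge K-O(1+|\ln w|)$, and each further step gains at least one level. By (6.3), $\tau_V(q)\le t_0+O(w)$. Both estimates of $T_V^*(p)$ now follow from Theorem 5 and Corollary 2.

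The condition $pT_V^*(p)=O(X^\theta)$ forces $p=O(X^\theta)$. By the first estimate it is then equivalent to $p=O(X^\theta/\ln\ln X)$.

3. If $q\ge1$ and $\tau_V(q)\le t$, then $K\le b\Gamma_t+t$ by (6.3) and (6.5). Conversely, let $b\ge b_0+K/\Gamma_t$. Then $d(q)\le t$. Since $\theta\Gamma_t\le1$, we also have $q\ge V_kB^{k+1}$ for all $k<K$. So every step of the chain (6.2) has cost one, and $\tau_V(q)\le t$. Apply Corollary 1. ■

NOTE. Varying the number of trials from one iteration to the next does not improve on (6.4). Suppose that $\theta>0$ and that an algorithm, run until it makes an $\varepsilon$-optimal trial, uses $O(X^\theta)$ trials in expectation on $F(V)$. Apply (5.1) with $q=X^\theta$ and arbitrarily small fixed $\eta$. Its worst-case expected number of iterations is at least $(1-o(1))t_0$.

EXAMPLE 4. *Lipschitz functions with the profile of a quadratic minimum.* Let $s=1$, $L=1$ and $\theta=1/2$. On this class, sequential search takes order $\varepsilon^{-N/2}$ iterations. Linear speed up is possible up to order $\varepsilon^{-N/2}/\ln\ln(1/\varepsilon)$ processors and no further. Finishing in one, two or three iterations requires order $\varepsilon^{-N}$, $\varepsilon^{-2N/3}$ or $\varepsilon^{-4N/7}$ processors, respectively, and these numbers suffice.

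## 7. Conclusion

The minimax time of synchronous parallel global optimization with exact trials has been determined, up to factors depending on $N$ and $s$, for every admissible profile and every number of processors. One algorithm attains it for all profiles, and for $s\le1$ the reduction by the Hilbert curve preserves this property. Bounded redundancy is possible exactly when $p\,d(p)=O(I)$.

The constants are exponential in $N$ or larger, and the cost of the decision rules is not counted. The lower bound concerns the class $F(V)$, so particular functions in it may be minimized faster by methods that exploit further structure. It remains open whether the factor $\Lambda^2$ in Theorem 3 can be removed.
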